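# A Sharp Condition for Global Convergence of Sequential Quadratic Programming with Unbounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's global convergence theorem for sequential quadratic programming requires bounded multipliers. We replace this requirement by the inequality $u^Tg(x)\le\omega(v(x))$ along the iterates, where $v$ is the constraint violation and $\omega$ is a concave modulus. The multipliers and the penalty parameter may then diverge. We assume continuously differentiable, possibly nonconvex data, consistent subproblems, and bounded, uniformly positive definite matrices. With a standard penalty update and a sufficient-decrease line search, every accumulation point is a feasible, asymptotic Kuhn–Tucker point if $\int_0^1\omega(t)t^{-1}dt<\infty$. For every modulus for which this integral diverges, a counterexample shows that the conclusion is false.

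**Key Words.** Nonlinear programming, global convergence, exact penalty function, unbounded multipliers, Dini condition.

## 1. Introduction

We study the program

$$\min f(x),\qquad\text{s.t. } g(x)\le0,\tag{1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are continuously differentiable. Sequential quadratic programming takes its direction $p^k$ and multiplier vector $u^k$ at $x^k$ from the subproblem $Q(x^k,H_k)$, where $Q(x,H)$ is

$$\min_p\ \nabla f(x)^Tp+\tfrac12p^THp,\qquad\text{s.t. } g(x)+\nabla g(x)^Tp\le0.\tag{2}$$

The stepsize is chosen to reduce

$$\theta_r(x)=f(x)+rv(x),\qquad v(x)=\sum_{i=1}^m g_i(x)_+.\tag{3}$$

Han (Ref. 1, Theorem 3.2) assumed that the $H_k$ are bounded and uniformly positive definite and that $\|u^k\|_\infty\le r$ for all $k$. He proved that every accumulation point at which the linearized constraints are strictly consistent is a Kuhn–Tucker point. Pshenichnyi (Ref. 2) had analyzed a related method, also with bounded multipliers.

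Later work has dealt with the multiplier bound in several ways. Solodov (Ref. 3) derives it for convex constraints with a bounded feasible set and a Slater point. Refs. 4–6 modify the subproblem and admit degenerate problems, but their conclusions then allow Fritz John points, a condition which need not involve $f$ at all. Refs. 7–8 obtain asymptotic optimality conditions along subsequences on which $p^k\to0$ is assumed. Stabilized methods (Refs. 9–10) reach such conditions without constraint qualifications, by using another subproblem and another merit function. We know of no published result which gives an optimality condition involving $f$ at all accumulation points of the method (2)–(3) when $r$ diverges.

In this paper, we keep (2), (3), and the assumption on $H_k$, and we determine how far the multiplier bound can be relaxed in terms of $v$. That bound implies $(u^k)^Tg(x^k)\le rv(x^k)$. We assume only that the subproblems are consistent and that

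$$(u^k)^Tg(x^k)\le\omega(v(x^k))\tag{4}$$

for a concave modulus $\omega$. With a standard update of $r$ and a sufficient-decrease line search, we show that (4) guarantees that all accumulation points are asymptotic Kuhn–Tucker points if and only if

$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty.\tag{5}$$

Han's theorem corresponds to $\omega(t)=rt$. Condition (5) admits every power $t^\gamma$ with $0<\gamma\le1$, and it covers problems which have no Kuhn–Tucker point.

Section 2 describes the algorithm. Section 3 proves that (5) is sufficient, applies the result to analytic and to convex constraints, and bounds the number of iterations. Section 4 proves that (5) is necessary and gives two further examples. Section 5 contains some comments.

Throughout, $\|\cdot\|$ is the Euclidean norm, the columns of $\nabla g$ are the $\nabla g_i$, the matrices $H_k$ are symmetric, and $X=\{x:g(x)\le0\}$.

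## 2. Algorithm

If $H$ is positive definite and $Q(x,H)$ is consistent, then $Q(x,H)$ has a unique solution $p$. There is also a vector $u\ge0$ with

$$\nabla f(x)+Hp+\nabla g(x)u=0,\qquad u^T(g(x)+\nabla g(x)^Tp)=0.$$

Therefore,

$$u^Tg(x)=\nabla f(x)^Tp+p^THp,\tag{6}$$

so the left side of (4) does not depend on the choice of multiplier. We write $v_k=v(x^k)$.

**Algorithm.** Choose $x^0$, a positive definite $H_0$, numbers $r_{-1}>0$, $\delta>0$, $\sigma\in[0,1)$, and a summable sequence $\epsilon_k\ge0$. For $k=0,1,\dots$, do the following.

*Step 1.* Find a Kuhn–Tucker pair $(p^k,u^k)$ of $Q(x^k,H_k)$, and let $q_k$ be the optimal value. Stop if $p^k=0$.

*Step 2.* If $q_k\le r_{k-1}v_k$, set $r_k=r_{k-1}$. Otherwise, set $r_k=2q_k/v_k$.

*Step 3.* Define

$$D_k=r_kv_k-\nabla f(x^k)^Tp^k,\qquad \varphi_k(\lambda)=\theta_{r_k}(x^k+\lambda p^k)-\theta_{r_k}(x^k)+\sigma\lambda D_k.$$

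Set $x^{k+1}=x^k+\lambda_kp^k$, using one of the following rules throughout.

- Rule M: $\lambda_k\in[0,\delta]$ and $\varphi_k(\lambda_k)\le\min_{0\le\lambda\le\delta}\varphi_k(\lambda)+\epsilon_k$.
- Rule A (for $\sigma>0$): $\lambda_k$ is the largest of $\delta,\delta/2,\delta/4,\dots$ with $\varphi_k(\lambda_k)\le0$.

*Step 4.* Choose a positive definite $H_{k+1}$. □

**Remark 2.1.** If $v_k=0$, then $p=0$ is feasible in (2) and $q_k\le0$, so Step 2 never divides by zero. The update is of a standard type (Ref. 11, Section 18.3), and Rule A is the usual Armijo rule. Since $q_k\le r_kv_k$,

$$D_k\ge\tfrac12(p^k)^TH_kp^k.\tag{7}$$

**Remark 2.2.** If $\|u^k\|_\infty\le r_{-1}$ for all $k$, then (6) gives $q_k\le r_{-1}v_k$, and the penalty parameter never changes. With Rule M and $\sigma=0$, the algorithm is then exactly Han's.

**Remark 2.3.** Step 2 does not enforce $r_k\ge\|u^k\|_\infty$. Example 4.1 shows that enforcing it can destroy convergence.

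## 3. Global Convergence

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(t)/t$ is then nonincreasing. A *Dini modulus* is one which satisfies (5).

We call $\bar x\in X$ an *asymptotic Kuhn–Tucker point* if there are $y^j\to\bar x$ and $w^j\ge0$ such that $w_i^j=0$ whenever $g_i(\bar x)<0$, and

$$\nabla f(y^j)+\nabla g(y^j)w^j\to0,\qquad (w^j)^Tg(y^j)\to0.$$

This is the sequential condition of Refs. 7 and 12, with a complementarity requirement added. When $X$ is convex, we call $\bar x\in X$ *stationary* if $\nabla f(\bar x)^T(z-\bar x)\ge0$ for all $z\in X$. The first two lemmas collect standard arguments.

**Lemma 3.1.** (a) If $\{H_k\}$ is bounded, and $x^k\to\bar x$ and $p^k\to0$ along a subsequence, then $\bar x$ is an asymptotic Kuhn–Tucker point.

(b) An asymptotic Kuhn–Tucker point $\bar x$ is a Kuhn–Tucker point if $g(\bar x)+\nabla g(\bar x)^Td<0$ for some $d$.

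(c) An asymptotic Kuhn–Tucker point is stationary if the $g_i$ are convex.

**Proof.** (a) The constraints of (2) give $\bar x\in X$ in the limit. They also show that $u_i^k=0$ late in the subsequence if $g_i(\bar x)<0$. The two required limits follow from $\nabla f(x^k)+\nabla g(x^k)u^k=-H_kp^k$ and from (6).

(b) For some $c>0$ and all large $j$,

$$c\|w^j\|_1\le-(w^j)^T(g(y^j)+\nabla g(y^j)^Td).$$

The right side converges. Thus $\{w^j\}$ is bounded, and any accumulation point of it is a multiplier vector at $\bar x$.

(c) For $z\in X$, convexity gives

$$0\ge(w^j)^Tg(z)\ge(w^j)^Tg(y^j)+(\nabla g(y^j)w^j)^T(z-y^j).$$

The right side tends to $-\nabla f(\bar x)^T(z-\bar x)$. □

**Lemma 3.2.** Let $H_k\succeq\alpha I$ with $\alpha>0$, and let $0<\ell\le\min\{\delta,1\}$. Suppose that, for $0\le\lambda\le\ell$,

$$\|\nabla f(x^k+\lambda p^k)-\nabla f(x^k)\|+r_k\sum_i\|\nabla g_i(x^k+\lambda p^k)-\nabla g_i(x^k)\|\le\tfrac14(1-\sigma)\alpha\|p^k\|.$$

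Then

$$\theta_{r_k}(x^{k+1})\le\theta_{r_k}(x^k)-\kappa\ell\|p^k\|^2+\epsilon_k,$$

where $\kappa=(1-\sigma)\alpha/4$ for Rule M and $\kappa=\sigma\alpha/4$ for Rule A.

**Proof.** For $0\le\lambda\le\ell$, we have $g(x^k)+\lambda\nabla g(x^k)^Tp^k\le(1-\lambda)g(x^k)$. The mean-value theorem and (7) give

$$\varphi_k(\lambda)\le-(1-\sigma)\lambda D_k+\tfrac14(1-\sigma)\alpha\lambda\|p^k\|^2\le-\tfrac12(1-\sigma)\lambda D_k.$$

Under Rule M, it follows that $\varphi_k(\lambda_k)\le-\frac12(1-\sigma)\ell D_k+\epsilon_k$. Under Rule A, it follows that $\lambda_k\ge\ell/2$. In both cases, (7) yields the assertion. □

Such an $\ell$ exists whenever $p^k\ne0$, so Rule A is well defined. In the main theorem, $K$ denotes the set of indices with $r_k>r_{k-1}$.

**Theorem 3.1.** Let $f$ and $g$ be continuously differentiable, and assume that:

(i) $\alpha I\preceq H_k\preceq\beta I$ for all $k$, where $0<\alpha\le\beta$;

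(ii) each $Q(x^k,H_k)$ is consistent, and (4) holds for all $k$ with a modulus $\omega$.

Then the algorithm stops at a Kuhn–Tucker point of (1), or the following statements hold.

(a) If $K$ is finite, every accumulation point of $\{x^k\}$ is an asymptotic Kuhn–Tucker point. If $K$ is infinite, this is true of every accumulation point of $\{x^k\}_{k\in K}$.

(b) If $\sigma>0$ and $\omega$ is a Dini modulus, every accumulation point of $\{x^k\}$ is an asymptotic Kuhn–Tucker point.

(c) The conclusion of (b) holds for any modulus if $\sigma>0$, $\{x^k\}$ is bounded, and the set of values of $f$ at asymptotic Kuhn–Tucker points has empty interior.

**Proof.** If $p^k=0$, then $x^k$ is a Kuhn–Tucker point. Suppose that this never happens. We may assume that $\{x^k\}$ has an accumulation point. Let $Z$ be the closed set of limits of subsequences of $\{x^k\}$ along which $p^k\to0$. By Lemma 3.1(a), it suffices to show that the accumulation points in question belong to $Z$.

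Put $\Theta_k=\theta_{r_k}(x^k)$ and $J_k=(r_k-r_{k-1})v_k$. Both rules give $\varphi_k(\lambda_k)\le\epsilon_k$, so

$$\Theta_{k+1}\le\Theta_k-\sigma\lambda_kD_k+\epsilon_k+J_{k+1}.\tag{8}$$

Since $\Theta_k\ge f(x^k)$, a subsequence of $\{\Theta_k\}$ is bounded below. Hence $\{\Theta_k\}$ has a finite limit whenever $\sum J_k<\infty$.

*Finite $K$.* Here $r_k$ is eventually constant and $\{\Theta_k\}$ converges. Let $x^k\to\bar x$ along a subsequence. By (4) and (6),

$$\alpha\|p^k\|^2\le\omega(v_k)+\|\nabla f(x^k)\|\,\|p^k\|,$$

so $p^k$ is bounded along this subsequence. Suppose that $\|p^k\|\ge d>0$ along a further subsequence. The gradients are uniformly continuous on compact sets, so Lemma 3.2 applies there with a fixed $\ell$. Then $\Theta_{k+1}\le\Theta_k-\kappa\ell d^2+\epsilon_k$ infinitely often, which is impossible. Thus $\bar x\in Z$, and (a)–(c) hold when $K$ is finite.

*Infinite $K$.* For $k\in K$, Step 2, (6), and (4) give

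$$\tfrac12r_kv_k+\tfrac12\alpha\|p^k\|^2\le q_k+\tfrac12(p^k)^TH_kp^k\le\omega(v_k).\tag{9}$$

If $k$ is the $j$th element of $K$, then $r_k\ge2^jr_{-1}$. Since $\omega(t)\le\omega(1)(1+t)$, inequality (9) gives $v_k\le4\omega(1)/r_k$ as soon as $r_k\ge4\omega(1)$. So, for a constant $c$ and all large $j$,

$$v_k\le c2^{-j},\qquad J_k\le r_kv_k\le2\omega(c2^{-j}),\qquad\alpha\|p^k\|^2\le2\omega(c2^{-j}).\tag{10}$$

In particular, $p^k\to0$ along $K$, which proves (a). Also, $J_k\to0$.

*Convergence of $\{\Theta_k\}$ in cases (b) and (c).* In case (b), condition (5) implies $\sum_j\omega(c2^{-j})<\infty$. By (10), $\sum J_k<\infty$, and $\{\Theta_k\}$ has a finite limit.

In case (c), the set $f(Z)$ is compact with empty interior. By (10), the distance from $\Theta_k=f(x^k)+r_kv_k$ to $f(Z)$ tends to zero along $K$. If $\{\Theta_k\}$ has no finite limit, we can therefore choose

$$\liminf\Theta_k<a<b<\limsup\Theta_k,\qquad[a,b]\cap f(Z)=\emptyset.$$

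There are arbitrarily large $k_1<k_2$ with $\Theta_{k_1}<a$, $\Theta_{k_2}>b$, and $\Theta_k\in[a,b]$ for $k_1<k<k_2$. For large $k_1$, none of these intermediate indices is in $K$. Then (8) gives $b-a\le\sum_{k\ge k_1}\epsilon_k+J_{k_2}$. The right side tends to zero, a contradiction.

*Accumulation points in cases (b) and (c).* Suppose that an accumulation point $\bar x$ is not in $Z$. Then there are $\rho,d>0$ such that $\|p^k\|\ge d$ for all large $k$ with $x^k\in B=\{x:\|x-\bar x\|\le2\rho\}$. In particular, $x^k\notin B$ for all large $k\in K$.

Take a large $k_1$ with $\|x^{k_1}-\bar x\|\le\rho$. Let $k_2$ be the first later index with $x^{k_2}\notin B$; it exists because $K$ is infinite. For $k_1\le k<k_2$, we have $J_k=0$ and, by (7),

$$\lambda_kD_k\ge\tfrac12\alpha d\,\|x^{k+1}-x^k\|.$$

Summing (8), we obtain

$$\Theta_{k_2}\le\Theta_{k_1}-\tfrac12\sigma\alpha d\rho+\sum_{k\ge k_1}\epsilon_k+J_{k_2}.$$

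As $k_1\to\infty$, this contradicts the convergence of $\{\Theta_k\}$. □

By Remark 2.2 and Lemma 3.1(b), part (a) contains Han's Theorem 3.2. The condition on the values of $f$ in part (c) is borrowed from stochastic approximation (Ref. 13).

Assumption (ii) can be checked from the constraints alone. Let

$$\nu(x)=\inf\{\|d\|:g(x)+\nabla g(x)^Td\le0\}$$

be the length of the Newton step toward feasibility.

**Lemma 3.3.** Let $\nu$ be bounded on a compact set $U$. There is a constant $C$ such that $u^Tg(x)\le C\nu(x)$ whenever $x\in U$, $\alpha I\preceq H\preceq\beta I$, and $(p,u)$ is a Kuhn–Tucker pair of $Q(x,H)$.

**Proof.** Let $d$ attain $\nu(x)$. Then

$$u^Tg(x)\le-u^T\nabla g(x)^Td=(\nabla f(x)+Hp)^Td\le(\|\nabla f(x)\|+\beta\|p\|)\nu(x).$$

By (6), the left side is at least $\alpha\|p\|^2-\|\nabla f(x)\|\|p\|$. Hence $p$ is uniformly bounded, and the assertion follows. □

For analytic constraints, the rate required by (5) is automatic.

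**Corollary 3.1.** Let $\sigma>0$, let (i) hold, and let the iterates lie in a closed ball $U$. Suppose that the $g_i$ are real analytic, that $\nu$ is bounded on $U$, and that $\nu(x)\to0$ as $v(x)\to0$ in $U$. Then, for any continuously differentiable $f$, every accumulation point is an asymptotic Kuhn–Tucker point.

**Proof.** The function $\mu(t)=\sup\{\nu(x):x\in U,\ v(x)\le t\}$, with $\sup\emptyset=0$, is definable in the o-minimal structure $R_{\rm an}$. Such a function, if it tends to zero as $t\downarrow0$, is $O(t^\gamma)$ for some $\gamma\in(0,1]$ (Ref. 14). By Lemma 3.3, assumption (ii) holds with $\omega(t)=Ct^\gamma$. Apply Theorem 3.1(b). □

The conditions on $\nu$ hold, for instance, for any single analytic inequality with $\nabla g\ne0$ where $g>0$, however degenerate it is on $X$. Indeed, $\nu=g/\|\nabla g\|$ where $g>0$. Near each zero of $g$, Łojasiewicz's inequality gives $\|\nabla g\|\ge c|g|^{1-\gamma}$ for some $c,\gamma>0$ (Ref. 15).

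We next consider the setting of Han's Theorem 3.3 without its Slater condition.

**Lemma 3.4.** If $f$ is bounded below, then, for all $k$,

$$v_k\le V:=v_0+\Big(f(x^0)-\inf f+\sum_i\epsilon_i\Big)\Big/r_{-1}.$$

**Proof.** Put $W_k=(f(x^k)-\inf f)/r_k+v_k$. Since $r_{k+1}\ge r_k$ and $\theta_{r_k}(x^{k+1})\le\theta_{r_k}(x^k)+\epsilon_k$, we have $W_{k+1}\le W_k+\epsilon_k/r_{-1}$. □

**Theorem 3.2.** Let (i) hold, let $f$ be bounded below, let the $g_i$ be convex, and let $X$ be nonempty and compact. For any $x^0$ and $r_{-1}>0$, the algorithm stops at a Kuhn–Tucker point or generates a bounded sequence with a stationary accumulation point. Every accumulation point is stationary in each of the following cases:

(a) $\sigma>0$ and, on each compact set, $\operatorname{dist}(x,X)\le\omega(v(x))$ for some Dini modulus $\omega$;

(b) $\sigma>0$ and the set of values of $f$ at stationary points has empty interior;

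(c) $f$ is convex, in which case every accumulation point solves (1).

**Proof.** By convexity, $z-x$ is feasible in $Q(x,H)$ for every $z\in X$. Thus all subproblems are consistent, and $\nu(x)\le\operatorname{dist}(x,X)$. The iterates lie in $U=\{x:v(x)\le V\}$, which is compact by Ref. 1, Lemma 3.4.

By compactness, for each integer $j\ge1$ there is $c_j\ge0$ with $\operatorname{dist}(x,X)\le1/j+c_jv(x)$ on $U$. By Lemma 3.3, assumption (ii) holds with a multiple of the modulus $t+\inf_j(1/j+c_jt)$. In case (a), it holds with a Dini modulus. Theorem 3.1 and Lemma 3.1(c) now give all the assertions except (c) for infinite $K$.

In that case, let $f^*$ be the optimal value. The accumulation points of $\{x^k\}_{k\in K}$ are stationary, hence optimal. By (10), $\Theta_k\to f^*$ along $K$. Since $J_k=0$ for $k\notin K$, inequality (8) gives $\limsup\Theta_k\le f^*$. Therefore $\limsup f(x^k)\le f^*$, and $r_kv_k$ is bounded. As $r_k\to\infty$, it follows that $v_k\to0$. □

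Case (a) includes the Slater condition, for which $\omega$ is linear. It also includes all analytic convex constraints, for which $\omega(t)=Ct^\gamma$ (Ref. 15).

The modulus also controls the number of iterations.

**Theorem 3.3.** Let $f$ be bounded below, and let $\nabla f$ and the $\nabla g_i$ be Lipschitz continuous. Let $\omega$ be a Dini modulus, and let $\tau>0$ satisfy $\alpha\tau^2/2\le\omega(1)$. If (i), (ii), and $\|p^k\|>\tau$ hold for all $k<N$, then

$$N\le C/\omega^{-1}(\alpha\tau^2/2).$$

The constant $C$ depends only on $\alpha,\sigma,\delta,r_{-1},\omega,m,V$, and the Lipschitz constants. For $\omega(t)=ct^\gamma$, the bound is $O(\tau^{-2/\gamma})$.

**Proof.** Put $t=\omega^{-1}(\alpha\tau^2/2)\le1$. For $k\in K$ with $k<N$, inequality (9) gives $v_k\ge t$ and

$$r_k\le2\omega(v_k)/v_k\le2\omega(t)/t=\alpha\tau^2/t.$$

Since $\alpha\tau^2/t\ge2\omega(1)$, we have $1+r_k\le C_1\tau^2/t$ for all $k<N$. Lemma 3.2 applies with $\ell=c_1/(1+r_k)$ for a constant $c_1>0$. So each step lowers $\theta_{r_k}$ by at least $c_2t-\epsilon_k$, where $c_2=\kappa c_1/C_1$. Summing gives

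$$c_2Nt\le r_{-1}V+\sum_{k<N}J_k.$$

If $k<N$ is the $j$th element of $K$, then (9) and Lemma 3.4 give $v_k\le2^{1-j}\omega(V)/r_{-1}$ and $J_k\le2\omega(v_k)$. By (5), the last sum is bounded by a constant. □

## 4. Counterexamples

We first show that (5) cannot be weakened, even with one convex constraint. The construction uses Whitney's idea of a function which increases along an arc of critical points (Ref. 16). Here the iterates climb such an arc, fall back, and climb again, while the increases of $r_k$ pay for each ascent.

Two known results are needed.

- (Assouad, Ref. 17.) There is a map $\Gamma$ from $[0,1]$ into a Euclidean space such that $\|\Gamma(s)-\Gamma(s')\|^2$ lies between two positive multiples of $|s-s'|$.
- (Whitney; Ref. 18, Chapter VI, Theorem 4.) Let values $w(y)$ and vectors $G(y)$ be given on a bounded set. Suppose that $|w(y)-w(z)-G(z)^T(y-z)|\le C\|y-z\|^2$ and $\|G(y)-G(z)\|\le C\|y-z\|$ on this set. Then $w$ extends to the whole space with a Lipschitz gradient that agrees with $G$.

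For $z^Tp>0$, we also use the BFGS update of the identity,

$$B(p,z)=I-\frac{pp^T}{\|p\|^2}+\frac{zz^T}{z^Tp}.$$

This matrix is positive definite and maps $p$ to $z$. Its trace is $n-1+\|z\|^2/z^Tp$, and its determinant is $z^Tp/\|p\|^2$. Such matrices therefore satisfy (i) if $(\|p\|^2+\|z\|^2)/z^Tp$ is bounded.

**Theorem 4.1.** Let $\omega$ be any modulus which violates (5). There is a problem (1) such that:

- $f$ is bounded and has a Lipschitz gradient;
- $m=1$, $g$ is convex and continuously differentiable, and $X$ is nonempty and compact.

For suitable $x^0$, $r_{-1}$, $\delta$, $\sigma>0$, and $\{H_k\}$, the algorithm with Rule A generates on this problem a bounded sequence which satisfies (i) and (ii) and has an accumulation point that is not an asymptotic Kuhn–Tucker point.

**Proof.** *Constants.* Compose $(s,b)\mapsto(\Gamma(s),b)$ with an inverse stereographic projection. This gives a map $\Phi$ from $[0,1]^2$ into the unit sphere of some $R^{n-1}$, and a number $A\ge1$, such that

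$$A^{-1}\le\frac{\|\Phi(s,b)-\Phi(s',b')\|^2}{|s-s'|+|b-b'|^2}\le A\tag{11}$$

for distinct arguments. Set

$$\delta=8A^2,\quad\eta=\frac1{8A\delta},\quad\sigma=\frac{\eta}{8\delta},\quad\bar h=\sqrt{\eta\delta},\quad M=\max\{16A^2,\omega(1)\},\quad R_k=M^{k+1},\quad r_{-1}=1.$$

Since (5) fails, $\omega(t)/t\to\infty$ as $t\downarrow0$. So there are $t_k\in(0,1]$, decreasing to zero, with $\omega(t_k)=R_kt_k$. Moreover,

$$\int_{t_{k+1}}^{t_k}\frac{\omega(t)}t\,dt\le R_{k+1}t_k=M\omega(t_k),$$

and hence $\sum\omega(t_k)=\infty$.

*Iterates.* Let $s_0=0$, and let $b_0\in(0,1]$ be a small number to be fixed below. If $s_k<1$, call $k$ *climbing* and put

$$a_k=\min\{\omega(t_k),\,b_k^2,\,1-s_k\},\qquad(s_{k+1},b_{k+1})=(s_k+a_k,\,b_k).$$

If $s_k=1$, call $k$ *terminal* and put $(s_{k+1},b_{k+1})=(0,b_k/2)$.

The indices with a common value $b$ of $b_k$ form a *lap*. Each lap is finite because $\sum\omega(t_k)=\infty$, and it has at least $1/b^2$ climbing indices. Within a lap, $a_k$ is nonincreasing. If the lap containing $k$ ends at $k^*$, define

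$$y^k=\Phi(s_k,b_k),\qquad h_k=2^{k-k^*}\bar h,\qquad x^k=(y^k,h_k),\qquad p^k=(x^{k+1}-x^k)/\delta.$$

As $b\to0$, the first and last points of a lap tend to

$$x'=(\Phi(0,0),0)\qquad\text{and}\qquad x^*=(\Phi(1,0),\bar h),$$

respectively, with errors bounded in terms of $b$ alone. Put $\bar p=(x'-x^*)/\delta\ne0$.

For climbing $k$, let $d_k=\|y^{k+1}-y^k\|^2$, so that $a_k/A\le d_k\le Aa_k$. Let $l\ne k$ be any other index. In the same lap, $|s_l-s_k|\ge a_k$. In another lap, $|b_l-b_k|^2\ge b_k^2/4\ge a_k/4$. By (11),

$$\|y^l-y^k\|^2\ge d_k/(4A^2)=2d_k/\delta=:\rho_k.\tag{12}$$

*Objective.* For climbing $k$, prescribe

$$w(y^k)=\eta s_k,\qquad G(y^k)=-(y^{k+1}-y^k)/\delta.$$

For distinct climbing $k$ and $l$, (11) gives $|w(y^k)-w(y^l)|\le\eta A\|y^k-y^l\|^2$, and (12) gives $\|G(y^k)\|\le\|y^k-y^l\|$. Thus Whitney's theorem extends $w$ to $R^{n-1}$.

Using smooth cutoff functions, choose $f$ with compact support and Lipschitz gradient such that, for $x=(y,h)$ with $\|x\|\le2$,

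$$f(x)=\begin{cases}w(y)+1-\|y\|^2-h^2/(2\delta),&h\le\bar h/2,\\[2pt] \eta/2-\bar p^T(x-x^*),&h\ge3\bar h/4.\end{cases}$$

All $x^k$ satisfy $\|x^k\|<2$. Climbing points fall under the first formula, and terminal points under the second. For climbing $k$, since $h_{k+1}=2h_k$,

$$f(x^k)=\eta s_k-h_k^2/(2\delta),\qquad\nabla f(x^k)=-p^k-(2y^k,0).\tag{13}$$

*Constraint.* Let $\psi(t)$ equal $0$ for $t\le0$, $t^2$ for $0\le t\le1$, and $2t-1$ for $t\ge1$. Define

$$g(x)=(\|x\|^2-4)_+^2+\sum_{k\text{ climbing}}\frac{\rho_k}{2R_k}\,\psi\Big(1-\frac{2(1-y^Ty^k)}{\rho_k}\Big).$$

The $k$th term of the series is convex, and its gradient has norm at most $2/R_k$. It vanishes at the origin, because $\rho_k\le1$. Hence $g$ is convex and continuously differentiable, and $X$ is nonempty and compact.

For a unit vector $y$, the argument of $\psi$ is $1-\|y-y^k\|^2/\rho_k$. By (12), the $k$th term and its gradient vanish at every $x^l$ with $l\ne k$. So $g$ and $\nabla g$ vanish at terminal points, while, for climbing $k$,

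$$g(x^k)=v_k=\frac{d_k}{\delta R_k},\qquad\nabla g(x^k)=\frac{(2y^k,0)}{R_k}.\tag{14}$$

In particular, $v_k\to0$, and so $x',x^*\in X$.

*Subproblems.* For climbing $k$, take $H_k=I$ and $u^k=R_k$. Since $2(y^k)^T(y^{k+1}-y^k)=-d_k$, formulas (13) and (14) show that $(p^k,u^k)$ is a Kuhn–Tucker pair of $Q(x^k,I)$, with the constraint active. Also,

$$R_kv_k=d_k/\delta\le a_k\le R_kt_k.$$

Thus $v_k\le t_k$, and concavity gives $u^kg(x^k)=R_kv_k\le\omega(v_k)$. This is (4).

For terminal $k$, the linearized constraint is vacuous. Take $H_k=B(p^k,\bar p)$ and $u^k=0$. If $b_0$ is small, then $p^k$ is close to $\bar p$ for all terminal $k$, and $\frac12I\preceq H_k\preceq2I$. Since $H_kp^k=\bar p=-\nabla f(x^k)$, the vector $p^k$ solves the subproblem. Hence (i) and (ii) hold.

The penalty parameter can increase only at climbing indices, where $q_k\le R_kv_k$. Therefore $r_k\le2R_k$ for all $k$. For climbing $k$, (6) gives

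$$r_kv_k\ge q_k=\frac{d_k}\delta-\frac{d_k+h_k^2}{2\delta^2}\ge\frac{d_k-h_k^2}{2\delta},\tag{15}$$

$$D_k=(r_k-R_k)v_k+\|p^k\|^2\le\frac{2(d_k+h_k^2)}\delta.\tag{16}$$

For terminal $k$, we have $D_k\le2\|p^k\|^2$. Since $d_k\le4$, $\bar h\le1$, and $\delta\ge8$, it follows that $D_k\le2$ for all $k$.

*Stepsizes.* It remains to show that Rule A accepts $\lambda_k=\delta$, that is,

$$\Delta_k:=\theta_{r_k}(x^k)-\theta_{r_k}(x^{k+1})\ge\eta D_k/8.\tag{17}$$

Suppose first that $k$ and $k+1$ are both climbing. Then $d_{k+1}\le A^2d_k$, so

$$r_kv_{k+1}\le\frac{2d_{k+1}}{\delta M}\le\frac{d_k}{8\delta},\qquad\eta a_k\le\frac{d_k}{8\delta}.$$

By (13), (15), and (16),

$$\Delta_k=r_kv_k+\frac{3h_k^2}{2\delta}-\eta a_k-r_kv_{k+1}\ge\frac{d_k+h_k^2}{4\delta}\ge\frac{D_k}8.$$

In the two remaining cases, let $b=b_k$, and let $o(1)$ refer to $b\to0$.

- If $k+1$ is terminal, then $f(x^k)\ge\eta(7/8-b^2)$, $f(x^{k+1})=\eta/2+o(1)$, and $v_{k+1}=0$.
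- If $k$ is terminal, then $f(x^k)=\eta/2+o(1)$, $f(x^{k+1})\le0$, and $r_kv_{k+1}\le2d_{k+1}/(\delta M)=o(1)$.

For small $b_0$, both cases give $\Delta_k\ge\eta/4\ge\eta D_k/8$. This proves (17), so the algorithm does generate $\{x^k\}$.

Finally, $x^*$ is an accumulation point, $x'\in X$, and

$$\nabla f(x^*)^T(x'-x^*)=-\delta\|\bar p\|^2<0.$$

By Lemma 3.1(c), $x^*$ is not an asymptotic Kuhn–Tucker point. □

The next example shows that the penalty parameter must not simply follow the multipliers.

**Example 4.1.** Minimize $\frac12\|x-2e_3\|^2$ over $R^3$, subject to $x_1^2\le0$, $x_2^2\le0$, and $-3\le x_3\le3$. Replace Step 2 by any rule with $r_k\ge\|u^k\|_\infty$. Use Rule M with $\sigma=0$, $\epsilon_k=0$, $\delta=1$, and start from $(0.1,0.1,0)$.

Let $(i,l)=(1,2)$ for even $k$ and $(i,l)=(2,1)$ for odd $k$. Put $t_k=|x_i^k|$ and $T_k=|x_l^k|$. Assume inductively that $0<t_k,T_k\le0.1$ and $0\le x_3^k\le0.6$. Define

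$$p^k=-\tfrac12x_i^ke_i-\operatorname{sgn}(x_l^k)e_l+e_3,\qquad z^k=2e_3-x^k-4\operatorname{sgn}(x_i^k)e_i,\qquad H_k=B(p^k,z^k).$$

We have $(z^k)^Tp^k\ge1$, $\|p^k\|\le2$, and $\|z^k\|\le5$, so (i) holds. The vector $p^k$ solves the subproblem. Only the $i$th constraint is active, and its multiplier is $2/t_k$. Along $p^k$, the penalty function is

$$\tfrac12(2-x_3^k-\lambda)^2+(r_k+\tfrac12)\big[t_k^2(1-\lambda/2)^2+(\lambda-T_k)^2\big].$$

Its derivative is negative at $\lambda=T_k$ and positive at $\lambda=1$. Setting the derivative to zero gives

$$0<t_{k+1}=\lambda_k-T_k=\frac{2-x_3^k-\lambda_k}{2r_k+1}+\frac{t_k^2}2\Big(1-\frac{\lambda_k}2\Big)\le0.6\,t_k.$$

Also, $0<T_{k+1}\le t_k$. Hence

$$x_3^{k+1}=\sum_{j\le k}\lambda_j\le T_0+2\sum_{j\le k+1}t_j\le0.6,$$

which completes the induction. The iterates converge to a point $(0,0,\bar x_3)$ with $\bar x_3\le0.6$, whereas the solution is $2e_3$. With Step 2 as stated, Theorem 3.2(c) gives convergence to $2e_3$ for any matrices satisfying (i).

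The last example shows that the bound of Theorem 3.3 is attained, up to constant factors in $N$ and $\tau$.

**Example 4.2.** Let $\omega$ be a Dini modulus with $\omega(t)\ge t$ on $[0,1]$. Let $0<\tau\le1$ and $R=\tau^2/\omega^{-1}(\tau^2)\ge1$. Fix a function $\chi$, bounded below and with Lipschitz derivative, such that $\chi(s)=s$ for $s\ge-3$. Take

$$f=\chi(-x_1-\tau x_3),\qquad g_1=x_1/R,\qquad g_2=x_2^2,\qquad x^0=(\tau^2,0,0),\qquad r_{-1}=1/4,$$

and use the line search of Example 4.1.

Suppose that $\tau x_3\le1$, $0\le x_1\le\tau^2$, and $|x_2|\le\tau/(2R)$. Let $p=(-x_1,\pm\tau,\tau)$, with the sign chosen so that $p_2x_2\le0$, and let $H=B(p,\tau e_3)$. These matrices satisfy (i) with absolute constants, and $p$ solves the subproblem with $u=(R,0)$. By concavity, $u^Tg=x_1\le\omega(x_1/R)\le\omega(v)$, so (ii) holds.

Step 2 gives $r_0=R$ and makes no further change. For $0\le\lambda\le1$,

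$$\theta_R(x+\lambda p)=-\tau x_3-\lambda\tau^2+R(|x_2|-\lambda\tau)^2.$$

The minimizer is $\lambda=|x_2|/\tau+1/(2R)\le1/R$. The step preserves the bounds on $x_1$ and $x_2$, and it raises $\tau x_3$ by at most $\tau^2/R$. Thus $\|p^k\|>\tau$ for at least $1/\omega^{-1}(\tau^2)$ iterations, while the quantities on which $C$ depends have bounds independent of $\tau$.

## 5. Conclusions

Three comments remain.

(i) Theorem 3.1 uses no constraint qualification, so an equality constraint may be written as two inequalities. Its conclusion cannot be strengthened to the Kuhn–Tucker conditions. For example, the problem of minimizing $x$ subject to $x^2\le0$ has no Kuhn–Tucker point, although Lemma 3.3 gives (ii) with $\omega(t)=C\sqrt t$ on bounded sets.

(ii) Parts (b) and (c) of Theorem 3.1 require $\sigma>0$. Han's original line search, with $\sigma=0$, is covered by Theorem 3.1(a), Theorem 3.2(c), and Theorem 3.3. We do not know whether the other statements hold for it. Theorem 4.1 uses Rule A with a large $\delta$, and we have not settled whether (5) is still necessary when $\delta=1$.

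(iii) We have retained the consistency of the subproblems and the uniform bounds on $H_k$. It would be useful to know whether (5) is also the exact threshold for the relaxed subproblems of Ref. 4.
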